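\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Ac{\mathcal A}\def\Ec{\mathcal E}\def\Fc{\mathcal F}\def\Lc{\mathcal L}\def\Rc{\mathcal R}
\def\eps{\varepsilon}

\title{Contracting with Agents whose competitiveness is hidden:\\ almost free screening and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elie and Possama\"i solved the continuous-time problem of a Principal who hires several competitive Agents, and asked whether their conclusions survive when the competition indices are private. We answer this question for constant volatility, a drift linear in the efforts, and menus whose incentive and participation constraints hold ex post. Suppose that costs are quadratic and that the relative performance of each Agent can be affected by a colleague. Then, on any given horizon, the Principal can approach the value she would obtain with known indices, uniformly over a cube of indices, if and only if the risk aversion of every Agent is at least the smallest eigenvalue of his effort-response matrix. Strictly above this threshold, and under a non-degeneracy condition, the least worst-case loss with sensitivities bounded by $\Lambda$ is $\Lambda^{-1+o(1)}$, while linear contracts lose a fixed amount. Below the threshold, the benefit of diversity can be reversed: in a symmetric two-Agent example, a small dispersion $\eps$ of the indices earns order $\eps^2$ when it is observed, and costs $\eps^{1+o(1)}$ when it is hidden. The construction, based on probation periods, also covers a class of superquadratic costs, for all positive risk aversions. A contractible public lottery removes the threshold, but not the lower bound in $\Lambda$.
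\end{abstract}

\noindent{\it Key words:} Principal multi-Agent problems, relative performance, moral hazard, adverse selection, ex post implementation.

\noindent{\it AMS 2020 subject classification:} 91B41, 91B43, 91A15, 93E20.

\noindent{\it JEL classification:} C73, D82, D86, J33.

\section{Introduction}

An incentive scheme has to fit the people who work under it, and an employer seldom knows them well. Contract theory distinguishes two forms of this ignorance: moral hazard, where the actions of the Agent are hidden, and adverse selection, where his characteristics are. For the first one, Mirrlees \cite{mir} showed that in a static Gaussian model, very rare and very large penalties bring the Principal as close as she likes to the first best. Holmstr\"om and Milgrom \cite{hm} showed that such schemes are useless against an Agent who adjusts his effort continuously, and that linear contracts are then optimal under exponential utilities.

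\medskip
The continuous-time model was extended to teams by Koo, Shim and Sung \cite{koo}. Elie and Possama\"i \cite{ep}, using the preferences of Espinosa and Touzi \cite{et}, then studied Agents who can help or hinder one another, and who value their lead over their colleagues at a rate $\gamma_i$, the competition index. They found that optimal contracts are linear, that no Agent earns a rent, and that the firm benefits from hiring Agents with different indices. Their contracts depend on these indices, and the last paragraph of their paper asks whether the conclusions remain valid when the indices have to be elicited by a menu. Later work has treated large populations and hierarchies \cite{emp,hub,abe}, with preferences known to the Principal. We are not aware of an earlier answer to the question.

\medskip
Adverse selection in continuous time has been studied by Sung \cite{sung}, who obtains menus of linear contracts, by Cvitani\'c and Zhang \cite{cz}, by Cvitani\'c, Wan and Yang \cite{cwy}, and recently by Alonso Alvarez, Ekren and Huang \cite{aeh}. These papers consider one Agent, whose productivity or cost is hidden. For the static theory we refer to Castro-Pires, Chade and Swinkels \cite{ccs}. It is also classical that information rents can be removed with correlated types (Cr\'emer and McLean \cite{cm}) or with informative public signals (Riordan and Sappington \cite{rs}), and that imposing risk helps to screen risk-averse buyers (Matthews \cite{mat}, Maskin and Riley \cite{mr}). Here no correlation is available, and the output can be manipulated by the Agents at every instant.

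\medskip
We take the volatility constant and the drift linear in the efforts, and we impose the constraints for every profile of indices, so that no prior is needed. With quadratic costs, the response of Agent $i$ to incentives is described by a symmetric matrix $C_i$. Let $R_i$ be his risk aversion, and assume that some colleague can affect his lead. We prove that private information costs the Principal arbitrarily little if and only if
\begin{equation}\label{eq:crit}
R_i\ge\lambda_{\min}(C_i)\quad\text{for every }i
\end{equation}
(Theorems \ref{th:up} and \ref{th:main}). The horizon is fixed and arbitrary, and the Principal is risk-averse. When the inequalities are strict, sensitivities bounded by $\Lambda$ achieve a loss $O(1/\Lambda)$ without any rent. Under a non-degeneracy condition, the exponent cannot be improved, and linear contracts cannot make the loss small. When \eqref{eq:crit} fails, the loss can be proportional to the horizon. In a symmetric version of the benchmark of \cite{ep}, the Principal then strictly prefers identical Agents to a small hidden diversity (Corollary \ref{cor:div}).

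\medskip
On the mathematical side, each party values small changes of payoff under a probability measure weighted by its marginal utility. We create events which have probability of order $1/n$ for Agent $i$, probability at most $e^{-cn^2}$ for all the other parties, and on which the lead of Agent $i$ is of order $\pm n$. They are produced by one-sided sequential tests, in the spirit of Wald \cite{wald}. The use of rare extreme events goes back to Mirrlees, and the description of contracts by sensitivities comes from \cite{hm,ep}. The new point is that an Agent who has lied cannot escape these events, even with continuous control, provided the test uses a direction in which his risk aversion outweighs his ability to move the output.

\medskip
As in \cite{ep}, liability is unlimited. The necessity of \eqref{eq:crit} also rests on the absence of randomisation: a public lottery removes the threshold, and so do Bayesian constraints when the indices are independent and atomless (Section \ref{sec:rand}). We do not compute the optimal menu below the threshold.

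\medskip
Section \ref{sec:model} sets up the model. Section \ref{sec:prel} expresses the loss of the Principal and estimates the gain from a lie. Section \ref{sec:up} contains the construction, and Section \ref{sec:low} the lower bounds and the benchmark.

\bigskip
\noindent{\bf Notations:} $|\cdot|$ is the Euclidean norm, $(\iota_i)$ is the canonical basis of $\R^N$, and $c,C$ are positive constants which may change from line to line. The profile $\alpha\otimes_ia^{-i}$ is obtained from $a$ by replacing $a^i$ with $\alpha$. For a Brownian motion $B$ we write
\[
\Ec_t(u,B):=\exp\Big(\int_0^tu_s\cdot dB_s-\frac12\int_0^t|u_s|^2ds\Big).
\]
$M^\phi$ is the space of $\Fc_T$-measurable variables with exponential moments of all orders. If $\int_0^T|u_t|^2dt\in M^\phi$, then $\Ec(u,B)$ is a martingale by Novikov's criterion, and $\log\Ec_T(u,B)\in M^\phi$. By the Cauchy--Schwarz inequality, a change of measure with log-density in $M^\phi$ leaves $M^\phi$ unchanged. We say that $u$ is BMO if $\int u\cdot dB$ is a BMO martingale. In that case $\Ec(u,B)$ is a martingale bounded in $L^q$ for some $q>1$ \cite[Theorems 2.3 and 3.1]{kaz}. Finally, in a Brownian filtration, martingale representation holds under any equivalent measure, with respect to the Brownian motion given by Girsanov's theorem.

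\section{Formulation of the problem}\label{sec:model}

We describe in turn the firm, the preferences, and the menus available to the Principal.

\subsection{The firm and the efforts of the Agents}

Fix $T>0$ and $d\ge N\ge2$. Let $W$ be a $d$-dimensional Brownian motion under $\P$, with completed filtration $(\Fc_t)$. The vector of projects is $X:=\Sigma W$, where $\Sigma$ is an $N\times d$ matrix of rank $N$. The setting of \cite{ep} is $d=N$, where the output generates the filtration. Taking $d>N$ allows for additional public signals. The total output and the \emph{lead} of Agent $i$ are
\[
\sum_{j=1}^NX^j_T=:e_0\cdot W_T,\qquad D_i:=X^i_T-\frac1{N-1}\sum_{j\ne i}X^j_T=:e_i\cdot W_T,
\]
and $e_i\neq0$. Agent $i$ chooses a predictable $\R^N$-valued effort $a^i$, which adds $M_ia^i_t$ to the drift of $W$ and costs $k_i(a^i_t)$ per unit of time. Here $M_i$ is a $d\times N$ matrix, and $k_i:\R^N\to\R_+$ is $C^2$ with $D^2k_i\ge cI_N$. The supremum
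\[
\Phi_i(z):=\sup_{\alpha\in\R^N}\{z\cdot M_i\alpha-k_i(\alpha)\},\qquad z\in\R^d,
\]
is then attained at a unique point $\hat a_i(z)$. Moreover $\nabla\Phi_i=M_i\hat a_i$, and $D^2\Phi_i$ is continuous and bounded. The following assumption is in force throughout.

\begin{Assumption}\label{as:main}
For each $i$, $D^2\Phi_i(z)$ converges to a matrix $C_i$ as $|z|\to\infty$. With $H_i:=C_i-R_iI_d$, where $R_i>0$ is the risk aversion of Agent $i$, the vectors $H_ie_i$ and $C_je_i$, $j\ne i$, are not all zero.
\end{Assumption}

The quantity which governs our results is
\[
\lambda_i:=\lambda_{\min}(H_i)=\lambda_{\min}(C_i)-R_i .
\]
We say that \emph{costs are quadratic} if $k_i(\alpha)=\frac12\alpha\cdot K_i\alpha$ for all $i$, with $K_i$ symmetric positive definite. Then $D^2\Phi_i\equiv C_i=M_iK_i^{-1}M_i^\top$, and Assumption \ref{as:main} holds as soon as each lead $D_i$ can be affected by some Agent $j\neq i$, that is $M_j^\top e_i\ne0$. Another example is $k_i(\alpha)=|\alpha|^2+|\alpha|^q$ with $q>2$, $d=N$ and $M_i$ invertible. In that case $C_i=0$, the assumption holds, and $\lambda_i=-R_i<0$.

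The set $\Ac^i$ of admissible efforts is defined by $\int_0^Tk_i(a^i_t)dt\in M^\phi$, which implies $\int_0^T|a^i_t|^2dt\in M^\phi$. For $a\in\prod_i\Ac^i$ we set
\[
\frac{d\P^a}{d\P}:=\Ec_T\Big(\sum_iM_ia^i,W\Big),\qquad W^a:=W-\int_0^\cdot\sum_iM_ia^i_t\,dt .
\]

\subsection{The objective functions}

The index $0$ refers to the Principal, whose risk aversion is $R_0>0$. Sums over $i$ or $j$ run over the Agents only. Given wages $\xi=(\xi^1,\dots,\xi^N)$ in $M^\phi$, the certainty equivalents of the parties are
\begin{align*}
J_i(\gamma_i;\xi,a)&:=-\frac1{R_i}\log\E^{\P^a}\Big[\exp\Big(-R_i\Big(\xi^i+\gamma_iD_i-\int_0^Tk_i(a^i_t)dt\Big)\Big)\Big],\\
J_0(\xi,a)&:=-\frac1{R_0}\log\E^{\P^a}\Big[\exp\Big(-R_0\Big(e_0\cdot W_T-\sum_i\xi^i\Big)\Big)\Big].
\end{align*}
The profile $\gamma$ of competition indices lies in $[0,\bar\gamma]^N$, for a given $\bar\gamma>0$. Reservation utilities do not depend on $\gamma$. Adding constants to the wages, we take their certainty equivalents equal to $0$.

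A \emph{contract for $\gamma$} is a pair $(\xi,a)$ such that $a$ is a Nash equilibrium for the payoffs $J_i(\gamma_i;\xi,\cdot)$. Its \emph{rents} are $r_i:=J_i(\gamma_i;\xi,a)$. The second-best value $V(\gamma)$ is the supremum of $J_0$ over the contracts for $\gamma$ with non-negative rents.

\subsection{The menus of the Principal}

Each Agent knows his own index and reports it at time $0$. The Principal then announces the contract attached to the reports.

\begin{Definition}\label{def:menu}
A menu on $\Theta\subset[0,\bar\gamma]^N$ assigns to each $\gamma\in\Theta$ a contract $(\xi(\gamma),a(\gamma))$ for $\gamma$, with rents $r_i(\gamma)\ge0$, in such a way that
\[
r_i(\gamma+\delta\iota_i)\ge J_i\big(\gamma_i+\delta;\xi(\gamma),\alpha\otimes_ia^{-i}(\gamma)\big)
\]
for all $i$, all $\alpha\in\Ac^i$, and all $\gamma$ and $\delta$ such that $\gamma$ and $\gamma+\delta\iota_i$ belong to $\Theta$.
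\end{Definition}

Thus, whatever the indices of his colleagues, no Agent gains by lying and then choosing any effort he likes. The colleagues keep their recommended efforts, since all the laws are equivalent and no path reveals the lie. The \emph{loss} of a menu at $\gamma$, and the \emph{cost of adverse selection}, are
\[
L(\gamma):=V(\gamma)-J_0(\xi(\gamma),a(\gamma)),\qquad \Lc:=\inf_{\text{menus on }[0,\bar\gamma]^N}\ \sup_\gamma L(\gamma).
\]

\section{The loss of the Principal and the gain from a lie}\label{sec:prel}

In this section the reported profile $\gamma$ is fixed. The first subsection is a version of Theorems 4.1 and 4.2 of \cite{ep}. We give the short argument because we need the identities that it produces.

\subsection{Nash equilibria and the second-best value}

Take wages $\xi$ and admissible efforts $a$, and let $r_i:=J_i(\gamma_i;\xi,a)$. By martingale representation there is a process $Z^i$, the \emph{sensitivity} of Agent $i$, such that $\Ec(-R_iZ^i,W^a)$ is a $\P^a$-martingale and
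\begin{equation}\label{eq:rep}
\xi^i+\gamma_iD_i=r_i+\int_0^T\Big(k_i(a^i_t)+\frac{R_i}2|Z^i_t|^2\Big)dt+\int_0^TZ^i_t\cdot dW^a_t .
\end{equation}
Define
\begin{equation}\label{eq:Q}
\frac{d\Q^i}{d\P^a}:=\Ec_T(-R_iZ^i,W^a),\qquad B^i:=W^a+R_i\int_0^\cdot Z^i_tdt,
\end{equation}
and write $\E^i$ for the expectation under $\Q^i$. The log-density is in $M^\phi$, and $B^i$ is a $\Q^i$-Brownian motion. For $\alpha\in\Ac^i$, put
\[
u:=M_i(\alpha-a^i),\qquad\pi:=k_i(\alpha)-k_i(a^i)-Z^i\cdot u .
\]
Since $\Ec_T(u,W^a)=\Ec_T(u,B^i)\exp(-R_i\int_0^TZ^i_t\cdot u_tdt)$, we have for every $\delta\in\R$
\begin{equation}\label{eq:dev}
e^{-R_i(J_i(\gamma_i+\delta;\xi,\alpha\otimes_ia^{-i})-r_i)}=\E^i\Big[\Ec_T(u,B^i)\exp\Big(R_i\int_0^T\pi_tdt-R_i\delta D_i\Big)\Big].
\end{equation}

Take $\delta=0$. If $a^i=\hat a_i(Z^i)$ almost everywhere, then $\pi\ge0$ and no deviation is profitable. Otherwise, let $\alpha:=\hat a_i(Z^i)$ on $\{|Z^i|\le n\}$ and $\alpha:=a^i$ elsewhere. Then $\pi\le0$, and $\pi$ is not null for large $n$, so that $\alpha$ is profitable. Hence $a$ is a Nash equilibrium if and only if $a^i=\hat a_i(Z^i)$ for all $i$. In particular, any $r\in\R^N$ and any bounded predictable $Z$ define a contract for $\gamma$, through this relation and \eqref{eq:rep}. We call a contract \emph{linear} if $Z$ is constant, in which case the wages are affine in $W_T$.

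For $z=(z^1,\dots,z^N)\in(\R^d)^N$, set $\theta:=e_0+\sum_i\gamma_ie_i$, $z^0:=\theta-\sum_iz^i$, and
\begin{align*}
m^j(z)&:=\sum_i\nabla\Phi_i(z^i)-R_jz^j,\qquad0\le j\le N,\\
\beta(z)&:=\sum_i\Big(\theta\cdot\nabla\Phi_i(z^i)-k_i(\hat a_i(z^i))-\frac{R_i}2|z^i|^2\Big)-\frac{R_0}2|z^0|^2 .
\end{align*}
Since $\beta(z)\le\sum_i(\Phi_i(\theta)-R_i|z^i|^2/2)$, we can fix a maximiser $z_\star=z_\star(\gamma)$ of $\beta$ which is bounded and Borel in $\gamma$. For any contract, summing \eqref{eq:rep} gives
\[
e_0\cdot W_T-\sum_i\xi^i=-\sum_ir_i+\int_0^T\Big(\beta(Z_t)+\frac{R_0}2|Z^0_t|^2\Big)dt+\int_0^TZ^0_t\cdot dW^a_t .
\]
Furthermore,
\[
\Ec_t(-R_0Z^0,W^a)\le e^{-R_0\theta\cdot W^a_t}\prod_{i=1}^N\Ec_t(-R_iZ^i,W^a)^{-R_0/R_i}.
\]
Each factor is a submartingale whose terminal value has moments of all orders. By Doob's inequality the left-hand side is a true martingale, so that \eqref{eq:Q} also defines $\Q^0$ and $B^0$. We obtain
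\begin{equation}\label{eq:drift}
dW_t=m^j(Z_t)dt+dB^j_t,\qquad0\le j\le N,
\end{equation}
as well as $V(\gamma)=T\beta(z_\star)$, attained by $r=0$ and $Z\equiv z_\star$, and
\begin{equation}\label{eq:loss}
L(\gamma)=\sum_ir_i+\frac1{R_0}\log\E^0\Big[\exp\Big(R_0\int_0^T\big(\beta(z_\star)-\beta(Z_t)\big)dt\Big)\Big].
\end{equation}

\begin{Remark}
If costs are quadratic, $d=N$ and the $M_i$ are invertible, given wages admit at most one equilibrium, so that the selection rule of \cite{ep} plays no role. Indeed, by \eqref{eq:rep}, two equilibria give two solutions $(Y,Z)$ and $(Y',Z')$ of the same BSDE, with $\int_0^T(|Z_t|^2+|Z'_t|^2)dt\in M^\phi$. The values of the generator differ by at most $\varsigma|Z-Z'|$, where $\varsigma:=C(|Z|+|Z'|)$. It\^o's formula for $\exp(2\int_0^t\varsigma_s^2ds)|Y_t-Y'_t|^2$, in which all terms have moments of every order, yields $Z=Z'$.
\end{Remark}

\subsection{Two estimates on the gain from a lie}

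Given a contract for $\gamma$, define
\[
G_i(\delta):=\sup_{\alpha\in\Ac^i}J_i(\gamma_i+\delta;\xi,\alpha\otimes_ia^{-i})-r_i .
\]
The constraint in Definition \ref{def:menu} reads
\begin{equation}\label{eq:IC}
G_i(\delta)\le r_i(\gamma+\delta\iota_i)-r_i(\gamma).
\end{equation}
For $F\in M^\phi$, let $\Rc^i_\kappa[F|\Fc_t]:=\kappa^{-1}\log\E^i[e^{\kappa F}|\Fc_t]$, understood as $\E^i[F|\Fc_t]$ when $\kappa=0$. We omit the conditioning when $t=0$. Martingale representation provides $\eta$ such that
\begin{equation}\label{eq:ent}
F=\Rc^i_\kappa[F|\Fc_t]+\int_t^T\eta_s\cdot dB^i_s-\frac\kappa2\int_t^T|\eta_s|^2ds,\qquad 0\le t\le T,
\end{equation}
and $\eta$ is BMO when $F$ is bounded. We also set, for $z,\zeta\in\R^d$,
\[
g_i(z,\zeta):=\Phi_i(z+\zeta)-\Phi_i(z)-\nabla\Phi_i(z)\cdot\zeta-\frac{R_i}2|\zeta|^2 .
\]

\begin{Lemma}\label{lem:up}
Let $y\in\R$ and let $\zeta$ be BMO under $\Q^i$. If
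\[
\delta D_i\le y+\int_0^T\zeta_t\cdot dB^i_t-\int_0^Tg_i(Z^i_t,\zeta_t)dt,
\]
then $G_i(\delta)\le y$.
\end{Lemma}

\begin{proof}
Fix $\alpha\in\Ac^i$. The definition of $\Phi_i(Z^i+\zeta)$ gives $\zeta\cdot u-\pi\le g_i(Z^i,\zeta)+R_i|\zeta|^2/2$. The right-hand side of \eqref{eq:dev} is therefore at least $e^{-R_iy}\,\E^i[\Ec_T(u-R_i\zeta,B^i)]$. Now
\[
\Ec_T(u-R_i\zeta,B^i)=\Ec_T(-R_i\zeta,B^i)\,\Ec_T\Big(u,B^i+R_i\int_0^\cdot\zeta_tdt\Big).
\]
The first factor is a probability density in $L^q(\Q^i)$ for some $q>1$. By H\"older's inequality, $u$ satisfies Novikov's criterion under the measure it defines. The product thus has expectation $1$.
\end{proof}

\begin{Lemma}\label{lem:low}
We always have $G_i(\delta)\ge\Rc^i_{-R_i}[\delta D_i]$. If costs are quadratic and $\lambda_i>0$, then $G_i(\delta)\ge\Rc^i_{\lambda_i}[\delta D_i]$.
\end{Lemma}

\begin{proof}
The first claim is \eqref{eq:dev} with $\alpha=a^i$. For the second, let $\chi:=\lambda_i+R_i=\lambda_{\min}(C_i)$ and $S_t:=\Rc^i_{\lambda_i}[\delta D_i|\Fc_t]$, with $\eta$ as in \eqref{eq:ent}. Let $\tau_n$ be the first time at which $\int_0^\cdot|\eta_t|^2dt$ reaches $n$, capped at $T$. Choose
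\[
u:=\chi\eta{\bf 1}_{[0,\tau_n]},\qquad\alpha:=a^i+K_i^{-1}M_i^\top C_i^{-1}u .
\]
This effort is admissible, and $\pi=\frac12u\cdot C_i^{-1}u\le|u|^2/(2\chi)$. Hence \eqref{eq:dev} gives
\[
e^{-R_iG_i(\delta)}\le\E^i\big[e^{\chi(S_{\tau_n}-S_0)-R_iS_T}\big].
\]
By Doob's inequality and dominated convergence, the right-hand side tends to $e^{-\chi S_0}\E^i[e^{\lambda_iS_T}]=e^{-R_iS_0}$.
\end{proof}

\section{Screening at a vanishing cost}\label{sec:up}

We first describe a single probation period, and then assemble $2N$ of them into a menu. Throughout the section we assume that
\begin{equation}\label{eq:hyp}
\text{either all $\lambda_i<0$, or costs are quadratic and all $\lambda_i\le0$.}
\end{equation}
All estimates are uniform in $\gamma\in[0,\bar\gamma]^N$.

\subsection{The direction of the test}

Let $v_i$ be a unit eigenvector of $H_i$ for $\lambda_i$, and let $\kappa_i:=|\lambda_i|/4$.

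\begin{Lemma}\label{lem:g}
There is $\bar\kappa>0$ such that, for all $i$, $\delta,\psi\in\R$ and $\eta\in\R^d$,
\begin{align}
g_i(z,\delta e_i+\eta)&\le\bar\kappa\delta^2+\frac{\bar\kappa}2|\eta|^2\quad\text{for all }z,\label{eq:g1}\\
g_i(z,\delta e_i+\psi v_i)&\le\bar\kappa\delta^2-\frac{\kappa_i}2\psi^2\quad\text{for all $z$ with }|z|\ge\bar\kappa.\label{eq:g2}
\end{align}
\end{Lemma}

\begin{proof}
The first bound holds because $D^2\Phi_i$ is bounded. By Taylor's formula,
\[
g_i(z,\zeta)=\frac12\zeta\cdot H_i\zeta+\int_0^1(1-t)\,\zeta\cdot\big(D^2\Phi_i(z+t\zeta)-C_i\big)\zeta\,dt .
\]
For $\zeta=\delta e_i+\psi v_i$, the first term is
\[
\frac{\delta^2}2e_i\cdot H_ie_i+\lambda_i\delta\psi\,e_i\cdot v_i+\frac{\lambda_i}2\psi^2\le C\delta^2-\frac{|\lambda_i|}4\psi^2 .
\]
The integral vanishes for quadratic costs. In general, for $|z|>A$, the set of $t\in[0,1]$ such that $|z+t\zeta|\le A$ has length at most $2A/(|z|-A)$. The integral is thus $o(1)|\zeta|^2$ as $|z|\to\infty$, uniformly in $\zeta$. When $\lambda_i<0$, it is eventually smaller than $\delta^2+|\lambda_i|\psi^2/8$.
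\end{proof}

For an increment $w=(w^1,\dots,w^N)$ of the sensitivities, we write $w^0:=-\sum_jw^j$ and
\[
\ell(w):=\frac12\sum_jw^j\cdot(C_j+R_jI_d)w^j+\frac{R_0}2|w^0|^2,\qquad\mu_i(w):=e_i\cdot\Big(\sum_jC_jw^j-R_iw^i\Big).
\]
Assumption \ref{as:main} gives $\nabla\Phi_j(z)=C_jz+o(|z|)$ and $k_j(\hat a_j(z))=z\cdot\nabla\Phi_j(z)-\Phi_j(z)=\frac12z\cdot C_jz+o(|z|^2)$. Hence, for fixed $w$ and $n\to\infty$,
\begin{equation}\label{eq:asym}
\beta(z_\star)-\beta(z_\star\pm nw)=n^2\ell(w)+o(n^2),\qquad e_i\cdot\big(m^i(z_\star\pm nw)-m^i(z_\star)\big)=\pm n\mu_i(w)+o(n).
\end{equation}

\begin{Lemma}\label{lem:w}
There are $\rho>0$ and increments $w_1,\dots,w_N$ such that, for every $i$, $\mu_i(w_i)\ne0$ and
\begin{align*}
v_i\cdot(R_iw_i^i-R_jw_i^j)&>\rho\quad\text{for }1\le j\le N,\ j\ne i,\\
v_i\cdot(R_iw_i^i-R_0w_i^0)&>\rho+\sqrt{2R_0\ell(w_i)} .
\end{align*}
\end{Lemma}

\begin{proof}
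Start from $w^i=v_i$ and $w^j=0$ for the other Agents. The left-hand sides are then $R_i$ and $R_i+R_0$, while
\[
2R_0\ell(w)=R_0(\lambda_i+2R_i+R_0)<(R_i+R_0)^2 .
\]
For small $\rho$, both inequalities hold in a neighbourhood of this point. By Assumption \ref{as:main} the linear form $\mu_i$ is not zero, so it does not vanish on the whole neighbourhood.
\end{proof}

\subsection{A probation period}

Fix a window $(t_0,t_0+h]$, an Agent $i$, a sign $s\in\{-1,1\}$, and an $\Fc_{t_0}$-measurable level $x\in[1,\bar x]$. Put $z_{i,s}:=z_\star+snw_i$ and
\[
\tau:=h\wedge\inf\Big\{t\ge0:\ s\,v_i\cdot\big(W_{t_0+t}-W_{t_0}-t\,m^i(z_{i,s})\big)\ge\frac x{n^2}+\rho nt\Big\}.
\]
The \emph{probation} $(i,s,x)$ uses the sensitivities $z_{i,s}$ on $(t_0,t_0+\tau]$, and $z_\star$ on the rest of the window. By \eqref{eq:drift}, for every Agent $j$,
\begin{equation}\label{eq:inc}
e_j\cdot(W_{t_0+h}-W_{t_0})=h\,e_j\cdot m^j(z_\star)+e_j\cdot(B^j_{t_0+h}-B^j_{t_0})+\mu^j_{i,s}\tau,
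\end{equation}
where $\mu^j_{i,s}:=e_j\cdot(m^j(z_{i,s})-m^j(z_\star))=O(n)$. By \eqref{eq:asym}, $\mu^i_{i,s}=sn\mu_i(w_i)+o(n)$.

\begin{Lemma}\label{lem:tau}
Under each $\Q^j$, the law of $\tau$ given $\Fc_{t_0}$ depends on the past only through $x$, and is weakly continuous in $x$. For fixed $h$ and $\bar x$ and large $n$, conditionally on $\Fc_{t_0}$,
\begin{gather}
\Q^i[\tau=h]\ge\rho/n,\qquad n\,\E^i[\tau]=2\rho hx+O(1/n),\label{eq:own}\\
\E^j\big[e^{cn^2\tau}\big]\le2\quad\text{for }0\le j\le N,\ j\ne i,\label{eq:other}\\
\E^0\big[\exp\big(R_0\tau(\beta(z_\star)-\beta(z_{i,s}))\big)\big]\le e^{C/n}.\label{eq:princ}
\end{gather}
\end{Lemma}

\begin{proof}
By \eqref{eq:drift}, $\tau$ is the hitting time of $x/n^2$, capped at $h$, by the process $s\,v_i\cdot(B^j_{t_0+t}-B^j_{t_0})+\nu_jt$, where
\[
\nu_j:=s\,v_i\cdot\big(R_iz_{i,s}^i-R_jz_{i,s}^j\big)-\rho n .
\]
This proves the first claim. Let $\vartheta$ be the hitting time of a level $y>0$ by a Brownian motion with drift $\nu$. We use the classical identities
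\[
\E\big[e^{\nu^2\vartheta/2};\vartheta<\infty\big]=e^{\nu y},\qquad\P[\vartheta<\infty]=1\wedge e^{2\nu y}.
\]
For $j=i$ we have $\nu_i=-\rho n$. Therefore $\P[\vartheta=\infty]=1-e^{-2\rho x/n}$, and
\[
\frac{\rho^2n^2}2\,\E[\vartheta;\vartheta<\infty]\le e^{-\rho x/n}-e^{-2\rho x/n}\le\frac{\rho x}n,
\]
which gives \eqref{eq:own}. For $j\ne i$, we have $\nu_j=n(v_i\cdot(R_iw_i^i-R_jw_i^j)-\rho)+O(1)\ge cn$ by Lemma \ref{lem:w}. Hence $\E^j[e^{\nu_j^2\tau/2}]\le e^{\nu_jx/n^2}\le e^{C/n}$, which gives \eqref{eq:other}. It also gives \eqref{eq:princ}, because $R_0(\beta(z_\star)-\beta(z_{i,s}))\le\nu_0^2/2$ for large $n$, by \eqref{eq:asym} and Lemma \ref{lem:w}.
\end{proof}

\subsection{The menu}

\begin{Theorem}\label{th:up}
Let Assumption \ref{as:main} hold.
\begin{itemize}
\item[$(i)$] If $\lambda_i<0$ for all $i$, there is $C$ such that, for every large $n$, some menu on $[0,\bar\gamma]^N$ has zero rents, sensitivities bounded by $Cn$, and $\sup_\gamma L(\gamma)\le C/n$.
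\item[$(ii)$] If costs are quadratic and $\lambda_i\le0$ for all $i$, then $\Lc=0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $h\in(0,T/(2N)]$ and let $T_0:=T-2Nh$. We use $Z=z_\star$ up to $T_0$. We divide $(T_0,T]$ into $2N$ windows of length $h$, indexed by $(i,s)$, and run the probation $(i,s,x_{i,s})$, of duration $\tau_{i,s}$, in the window $(i,s)$. The levels will be $\Fc_{T_0}$-measurable. They depend on a \emph{target} $y$, an $\Fc_{T_0}$-measurable vector of $\R^N$ which is bounded uniformly in $\gamma$ and $n$. We choose $h$ and $y$ in Steps 3 and 4, and take $n$ large afterwards.

\medskip
{\bf Step 1: choice of the levels.} For $b\in[-\bar b,\bar b]^N$, let $x_{i,s}:=1+\bar b+sb_i$. By \eqref{eq:own} and \eqref{eq:other}, uniformly in $b$,
\[
\Psi_j(b):=\sum_{i,s}\mu^j_{i,s}\,\E^j[\tau_{i,s}]=4\rho h\,\mu_j(w_j)\,b_j+o(1),\qquad1\le j\le N,
\]
and $\Psi$ is continuous. We want to solve
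\begin{equation}\label{eq:tune}
\Psi_j(b)=y_j-2Nh\,e_j\cdot m^j(z_\star),\qquad1\le j\le N.
\end{equation}
Take $\bar b$ such that $4\rho h|\mu_j(w_j)|\bar b-1$ bounds the absolute value of the right-hand side, for every $j$. For large $n$, the difference between the two sides of the $j$th equation has opposite signs on the faces $b_j=\pm\bar b$. The Poincar\'e--Miranda theorem gives a solution. By measurable selection we take it Borel in $(\gamma,y)$, and this defines the levels.

We have $|Z|\le Cn$. By \eqref{eq:loss}, \eqref{eq:princ} and successive conditioning,
\begin{equation}\label{eq:cost}
L(\gamma)\le\sum_ir_i(\gamma)+C/n .
\end{equation}

\medskip
{\bf Step 2: the gain from a lie after $T_0$.} Fix an Agent $j$ and $0<|\delta|\le\bar\gamma$. Consider the window $(i,s)$, starting at $t_0$, and let $F:=\delta\mu^j_{i,s}\tau_{i,s}$. In this step, $\E^j$ and $\Rc^j$ are conditional on $\Fc_{t_0}$. Apply \eqref{eq:ent} to $F$, with $\kappa:=\bar\kappa$ if $i\ne j$ and $\kappa:=-\kappa_j$ if $i=j$. The integrand $\eta$ is BMO and vanishes after $t_0+\tau_{i,s}$.

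If $i=j$, then, given $\Fc_{t_0}$, $F$ is a functional of the increments of $v_j\cdot B^j$, so that $\eta$ is a multiple of $v_j$ on the window. Moreover $w_j^j\neq0$, so $|Z^j|\ge\bar\kappa$ until the probation ends. In both cases, Lemma \ref{lem:g} shows that $\zeta:=\delta e_j+\eta$ satisfies
\[
g_j(Z^j,\zeta)\le\bar\kappa\delta^2+\frac\kappa2|\eta|^2
\]
on the whole window. Together with \eqref{eq:inc}, this yields
\begin{equation}\label{eq:win}
\delta e_j\cdot(W_{t_0+h}-W_{t_0})\le\delta h\,e_j\cdot m^j(z_\star)+\bar\kappa h\delta^2+\Rc^j_\kappa[F]+\int_{t_0}^{t_0+h}\big(\zeta_t\cdot dB^j_t-g_j(Z^j_t,\zeta_t)dt\big).
\end{equation}

We now compare $\Rc^j_\kappa[F]$ with $\E^j[F]$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
\begin{equation}\label{eq:second}
\Rc^j_{\bar\kappa}[F]\le\E^j[F]+\frac{\bar\kappa}2\E^j\big[F^2e^{\bar\kappa|F|}\big].
\end{equation}
If $i\neq j$, the last term is at most $C\delta^2/n^2$, by \eqref{eq:other} and the bound $|F|\le C|\delta|n\tau_{i,s}$.

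If $i=j$, Jensen's inequality gives $\Rc^j_{-\kappa_j}[F]\le\E^j[F]$. When $\lambda_j<0$ we can say more. For one of the two signs $s$ we have $\delta\mu^j_{j,s}\le-c|\delta|n$. By \eqref{eq:own}, in that window $\E^j[F]-F\ge c|\delta|n$ with probability at least $\rho/n$. Since $e^x\ge1+x+x_+^2/2$,
\[
\Rc^j_{-\kappa_j}[F]\le\E^j[F]-\frac1{\kappa_j}\log(1+cn\delta^2)\le\E^j[F]-\frac{\delta^2}{\kappa_j\bar\gamma^2}\log(1+cn\bar\gamma^2),
\]
where the last step uses the concavity of the logarithm.

We sum \eqref{eq:win} over the windows. By \eqref{eq:tune}, the terms which are linear in $\delta$ add up to $\delta y_j$. Thus, for large $n$,
\begin{equation}\label{eq:sum}
\delta e_j\cdot(W_T-W_{T_0})\le\delta y_j+\delta^2\big(3N\bar\kappa h-c_j\log n\big)+\int_{T_0}^T\big(\zeta_t\cdot dB^j_t-g_j(Z^j_t,\zeta_t)dt\big),
\end{equation}
where $\zeta$ is BMO, $c_j=0$ if $\lambda_j=0$, and $c_j>0$ if $\lambda_j<0$.

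\medskip
{\bf Step 3: proof of $(i)$.} Take $h=T/(2N)$, $y=0$ and $r=0$. Then $T_0=0$, and \eqref{eq:sum} and Lemma \ref{lem:up} give $G_j(\delta)\le-\delta^2$ for large $n$. Hence \eqref{eq:IC} holds, and \eqref{eq:cost} concludes.

\medskip
{\bf Step 4: proof of $(ii)$.} Here $c_j$ may vanish. We therefore use short windows, whose target offsets the lead accumulated before $T_0$. Given $\eps>0$, choose $h$ with $3N\bar\kappa h\le\eps$. Write $e_j\cdot W_{T_0}=E_j+F_j$, where $E_j$ is the projection of $e_j\cdot W_{T_0}$ on $[-A,A]$. Under $\Q^j$, the variable $e_j\cdot W_{T_0}$ is Gaussian, with bounded mean $T_0e_j\cdot m^j(z_\star)$ and variance $T_0|e_j|^2$. By \eqref{eq:second}, we can choose $A$ so large that
\[
\Rc^j_{\bar\kappa}[\delta F_j]\le\delta\E^j[F_j]+\eps\delta^2,\qquad|\delta|\le\bar\gamma .
\]
Since $F_j$ is a Lipschitz function of $B^j_{T_0}$, the integrand in \eqref{eq:ent} for $\delta F_j$ and $\kappa=\bar\kappa$ is bounded. We take it as $\zeta$ on $[0,T_0]$. By \eqref{eq:g1}, $g_j(Z^j,\zeta)\le\bar\kappa|\zeta|^2/2$, so that
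\[
\delta e_j\cdot W_{T_0}\le\delta\big(E_j+\E^j[F_j]\big)+\eps\delta^2+\int_0^{T_0}\big(\zeta_t\cdot dB^j_t-g_j(Z^j_t,\zeta_t)dt\big).
\]
Now set $y_j:=4\eps\gamma_j-E_j-\E^j[F_j]$ and $r_j(\gamma):=2\eps\gamma_j^2$. Adding \eqref{eq:sum} and using Lemma \ref{lem:up}, we get
\[
G_j(\delta)\le4\eps\gamma_j\delta+2\eps\delta^2=r_j(\gamma+\delta\iota_j)-r_j(\gamma).
\]
This is \eqref{eq:IC}. By \eqref{eq:cost}, $\Lc\le2N\eps\bar\gamma^2+C/n$. We let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Lower bounds on the cost of adverse selection}\label{sec:low}

We now show that neither the condition nor the exponent in Theorem \ref{th:up} can be improved. Costs are quadratic in this section. The bounds involve only two profiles, which differ in one coordinate. They therefore hold even if the Principal knows all the indices but one, a case in which ex post and Bayesian incentive constraints coincide.

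\subsection{The general case}

The map $z_\star$ is now affine in $\gamma$, the maps $m^j$ are affine, and $\beta(z_\star)-\beta(z)=\ell(z-z_\star)$, with $\ell$ positive definite. For a contract for $\gamma$, let
\[
\Upsilon:=\int_0^T|Z_t-z_\star|^2dt,\qquad p_i(\gamma):=T\,e_i\cdot m^i(z_\star(\gamma)).
\]
The affine function $p_i$ is the value of $\E^i[D_i]$ under the second-best contract, that is, the marginal value of competitiveness to Agent $i$. Jensen's inequality in \eqref{eq:loss}, and \eqref{eq:drift}, give
\begin{gather}
L(\gamma)\ge\sum_jr_j+\E^0\Big[\int_0^T\ell(Z_t-z_\star)dt\Big]\ge\sum_jr_j+c\,\E^0[\Upsilon],\label{eq:l1}\\
|D_i-p_i(\gamma)-e_i\cdot B^i_T|\le C_1\sqrt\Upsilon .\label{eq:l2}
\end{gather}
The loss controls $\Upsilon$ under the measure of the Principal. The next lemma transfers this control to the measure of an Agent.

\begin{Lemma}\label{lem:trans}
There is $C_2$ such that, for every contract with non-negative rents, every $\eta\in(0,1]$ and every $q>1$,
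\[
\Q^i[\Upsilon\ge\eta]\le e^{C_2q}\big(CL(\gamma)/\eta\big)^{1-1/q}.
\]
\end{Lemma}

\begin{proof}
Let $\vartheta$ be the first time at which $\int_0^\cdot|Z_t-z_\star|^2dt$ reaches $\eta$, capped at $T$. Then $\{\Upsilon\ge\eta\}\in\Fc_\vartheta$. On $\Fc_\vartheta$, the density of $\Q^i$ with respect to $\Q^0$ is $\Ec_\vartheta(R_0Z^0-R_iZ^i,B^0)$. The integral $\int_0^\vartheta|R_0Z^0_t-R_iZ^i_t|^2dt$ is bounded by a constant $2C_2$, so this density has norm at most $e^{C_2(q-1)}$ in $L^q(\Q^0)$. We conclude by H\"older's inequality, Markov's inequality and \eqref{eq:l1}.
\end{proof}

\begin{Proposition}\label{prop:low}
Let costs be quadratic. Consider a menu on a set containing $\gamma$ and $\gamma':=\gamma+\delta\iota_i$, where $\delta\neq0$.
\begin{itemize}
\item[$(i)$] If $\lambda_i>0$ and $\delta p_i(\gamma)\ge0$, then $L(\gamma)+L(\gamma')\ge c$, where $c>0$ does not depend on the menu.
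\item[$(ii)$] If $\lambda_i>0$ and $2\lambda_i\delta\,e_i\cdot m^0(z_\star)>|R_iz_\star^i-R_0z_\star^0|^2$ at $\gamma$, then $L(\gamma)+L(\gamma')\ge cT$, where $c>0$ depends neither on the menu nor on $T$.
\item[$(iii)$] For every $\underline p>0$ there are $C_0,\delta_0>0$, independent of $\gamma$, $\delta$ and the menu, with the following property. Suppose that $|\delta|\le\delta_0$ and $\delta p_i(\gamma)\ge\underline p|\delta|$. Suppose also that either $\lambda_i>0$, or the contract for $\gamma$ satisfies $|Z|\le1/|\delta|$. Then
\[
L(\gamma)+L(\gamma')\ge\omega(|\delta|),\qquad\text{where }\ \omega(x):=x\exp\big(-C_0\sqrt{\log(1/x)}\big).
\]
\end{itemize}
\end{Proposition}

\begin{proof}
All measures and sensitivities refer to the contract for $\gamma$. By \eqref{eq:IC} and \eqref{eq:l1},
\begin{equation}\label{eq:key}
L(\gamma')\ge r_i(\gamma')\ge\max\{0,G_i(\delta)\}.
\end{equation}

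$(i)$ Suppose that $L(\gamma)+L(\gamma')\to0$ along a sequence of menus. By Lemma \ref{lem:trans} and \eqref{eq:l2}, the law of $D_i$ under $\Q^i$ converges weakly to the Gaussian law with mean $p_i(\gamma)$ and variance $T|e_i|^2$. Lemma \ref{lem:low} and Fatou's lemma give
\[
\liminf G_i(\delta)\ge\delta p_i(\gamma)+\lambda_i\delta^2T|e_i|^2/2>0,
\]
which contradicts \eqref{eq:key}.

\medskip
$(ii)$ Let $f(z):=\delta e_i\cdot m^0(z)-|R_iz^i-R_0z^0|^2/(2\lambda_i)$. We have $\E^0[\Upsilon]<\infty$ by \eqref{eq:l1}. Lemma \ref{lem:low} and Jensen's inequality then give
\[
G_i(\delta)\ge\E^0\Big[\delta D_i-\frac1{\lambda_i}\log\frac{d\Q^0}{d\Q^i}\Big]=\E^0\Big[\int_0^Tf(Z_t)dt\Big].
\]
Since $f$ is quadratic and $f(z_\star)>0$, there is $C\ge1$, independent of $T$, such that $f(z)\ge f(z_\star)/2-C\ell(z-z_\star)$ for all $z$. By \eqref{eq:key}, $L(\gamma')\ge G_i(\delta)/C$. Adding \eqref{eq:l1} yields $L(\gamma)+L(\gamma')\ge Tf(z_\star)/(2C)$.

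\medskip
$(iii)$ Let $C_0:=C_2+2$. We may assume that $L(\gamma)\le\omega(|\delta|)$. Fix $\eta\in(0,1]$ with $C_1\sqrt\eta\le\underline p/2$, and let $A:=\{\Upsilon\ge\eta\}$. With $q:=\sqrt{\log(1/|\delta|)}$ we have $\omega(|\delta|)=e^{-q^2-C_0q}$, so that Lemma \ref{lem:trans} gives
\[
\Q^i[A]\le C|\delta|e^{(C_2+1-C_0)q}=o(\delta).
\]
Here and below, the error terms are uniform in $\gamma$ and in the menu. Put $Y:=e_i\cdot B^i_T$. For fixed $\kappa\in\R$,
\[
\E^i[e^{\kappa\delta Y}]=1+O(\delta^2),\qquad\E^i[e^{\kappa\delta Y};A]\le\Q^i[A]+C|\delta|\sqrt{\Q^i[A]}=o(\delta).
\]
Outside $A$, \eqref{eq:l2} gives $\delta D_i\ge\underline p|\delta|/2+\delta Y$. If $\lambda_i>0$, it follows that
\[
\E^i[e^{\lambda_i\delta D_i}]\ge e^{\lambda_i\underline p|\delta|/2}(1-o(\delta)).
\]
If instead $|Z|\le1/|\delta|$, then \eqref{eq:l2} also gives $\delta D_i\ge\delta Y-C$ everywhere, and thus
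\[
\E^i[e^{-R_i\delta D_i}]\le e^{-R_i\underline p|\delta|/2}+o(\delta).
\]
In both cases Lemma \ref{lem:low} gives $G_i(\delta)\ge\underline p|\delta|/2-o(\delta)$. This exceeds $\omega(|\delta|)$ for small $\delta$, and \eqref{eq:key} concludes.
\end{proof}

Let $\Lc(\Lambda)$ be defined as $\Lc$, with menus restricted to $|Z|\le\Lambda$. We can now state our main result.

\begin{Theorem}\label{th:main}
Let costs be quadratic and let Assumption \ref{as:main} hold.
\begin{itemize}
\item[$(i)$] $\Lc=0$ if and only if $R_i\ge\lambda_{\min}(C_i)$ for every $i$.
\item[$(ii)$] Suppose that some $p_i$ is not identically zero. Then, for large $\Lambda$,
\[
\Lc(\Lambda)\ge\frac1{2\Lambda}\exp\big(-C_0\sqrt{\log\Lambda}\big).
\]
No menu on $[0,\bar\gamma]^N$ has $L\equiv0$, and $\sup_\gamma L(\gamma)$ is bounded away from $0$ over such menus made of linear contracts. If in addition $R_j>\lambda_{\min}(C_j)$ for every $j$, then $\Lc(\Lambda)\le C/\Lambda$ for large $\Lambda$, so that $\Lc(\Lambda)=\Lambda^{-1+o(1)}$.
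\end{itemize}
\end{Theorem}

\begin{proof}
Sufficiency in $(i)$ and the upper bound in $(ii)$ are Theorem \ref{th:up}. For necessity, apply Proposition \ref{prop:low}$(i)$ at the centre of the cube, with $\delta=\pm\bar\gamma/2$ of the appropriate sign. For the lower bound in $(ii)$, apply Proposition \ref{prop:low}$(iii)$ at an interior point where $p_i\ne0$, with $|\delta|=1/\Lambda$. Finally, by \eqref{eq:l1}, there is a constant which bounds the sensitivities of every menu with $L\equiv0$, and of every menu of linear contracts with $\sup L\le1$. The lower bound then applies with a fixed large $\Lambda$.
\end{proof}

\subsection{Back to the two-Agent linear-quadratic benchmark}

In the benchmark of \cite[Section 3.3.2]{ep}, $N=d=2$ and $\Sigma={\rm diag}(\sigma_1,\sigma_2)$, and Agent $i$ changes the drift of project $j$ by $\alpha$ at cost $k^{j,i}\alpha^2/2$. The matrix $C_i$ is diagonal, with entries $1/(k^{j,i}\sigma_j^2)$. Hence $\Lc=0$ if and only if
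\[
R_i\max_{j=1,2}k^{j,i}\sigma_j^2\ge1,\qquad i=1,2.
\]
We now take $\sigma_1=\sigma_2=\sigma$, $R_1=R_2=R$, $k^{1,1}=k^{2,2}=k$ and $k^{1,2}=k^{2,1}=k'>k$, so that acting on the project of a colleague is harder than acting on one's own. Let $\chi:=1/(k\sigma^2)$ and $\chi':=1/(k'\sigma^2)$. The maximisation of $\beta$ splits over the two projects, and $\theta=\sigma(1+\gamma_1-\gamma_2,1+\gamma_2-\gamma_1)$. Therefore
\[
V(\gamma)=V_0\big(1+(\gamma_1-\gamma_2)^2\big),
\]
where
\[
V_0:=2\sigma^2T\max_{z,z'\in\R}\Big\{\chi z+\chi'z'-\frac{\chi+R}2z^2-\frac{\chi'+R}2z'^2-\frac{R_0}2(1-z-z')^2\Big\}.
\]
The choice $z=z'=1/2$ shows that $V_0>0$ whenever $R<3(\chi+\chi')/2$. Observed diversity is thus beneficial on both sides of the threshold $R=\chi'$.

Fix $\gamma_\circ\in(0,\bar\gamma)$ and $0<\eps\le\min\{\gamma_\circ,\bar\gamma-\gamma_\circ\}$. Suppose that $\gamma_2=\gamma_\circ$, and that $\gamma_1=\gamma_\circ\pm\eps$ with equal probabilities. Let $V_\eps$ be the supremum, over menus on these two profiles, of the ex ante certainty equivalent of the Principal. Identical Agents would give her $V_0$.

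\begin{Corollary}\label{cor:div}
In the symmetric benchmark, let $k'>k$ and $R<3(\chi+\chi')/2$.
\begin{itemize}
\item[$(i)$] If $Rk'\sigma^2\ge1$, then $V_\eps=V_0(1+\eps^2)>V_0$.
\item[$(ii)$] If $Rk'\sigma^2<1$, then $V_\eps<V_0$ for small $\eps$, and $V_0-V_\eps=\eps^{1+o(1)}$ as $\eps\to0$.
\end{itemize}
\end{Corollary}

\begin{proof}
Claim $(i)$ follows from Theorem \ref{th:up}. For $(ii)$, the maximiser $(z,z')$ in the definition of $V_0$ satisfies
\[
(\chi+R)(1-z)=(\chi'+R)(1-z')=R-R_0(1-z-z').
\]
If $z=z'$, then $z=z'=1$ because $\chi\neq\chi'$, which forces $R+R_0=0$. Hence $z\ne z'$. When $\gamma_1=\gamma_2$, we have $z_\star^1=\sigma(z,z')$ and $z_\star^2=\sigma(z',z)$, and the two projects have the same drift. Thus $p_1=-RT\sigma^2(z-z')\ne0$.

For small $\eps$, $p_1$ keeps its sign and stays away from $0$ at the two profiles. We can label them $\gamma$ and $\gamma'$ so that Proposition \ref{prop:low}$(iii)$ applies, with $|\delta|=2\eps$. The ex ante certainty equivalent is at most the average of the two conditional ones, so
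\[
V_\eps\le V_0(1+\eps^2)-\omega(2\eps)/2 .
\]
Conversely, offer after both reports the linear wages which are optimal for $\eps=0$, raised by $C\eps$. The sensitivities become $(z^1_\star\pm\eps e_1,z^2_\star)$. Neither the wages nor the effort of Agent 2 depend on the report, so the incentive constraints hold. Before the raise, all certainty equivalents are within $O(\eps)$ of their values at $\eps=0$. The rents are thus non-negative for large $C$, and $V_\eps\ge V_0-O(\eps)$.
\end{proof}

In the same example, the envelope theorem gives $Te_1\cdot m^0(z_\star)=2V_0(\gamma_1-\gamma_2)$. If $\delta(\gamma_1-\gamma_2)>0$, the condition of Proposition \ref{prop:low}$(ii)$ therefore holds when $R$ and $R_0$ are small enough, and the loss grows at least linearly with the horizon.

\subsection{The role of randomisation}\label{sec:rand}

Add to $W$ one coordinate which enters no project and which no Agent can affect. This public lottery changes neither $V$ nor the $p_i$. It makes every $C_i$ singular, so that $\lambda_i=-R_i<0$. By Theorem \ref{th:main}, we then have $\Lc=0$ for all risk aversions, but still $\Lc(\Lambda)=\Lambda^{-1+o(1)}$ when some $p_i$ is not identically zero.

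When the constraints are only imposed on average, the reports themselves can serve as a lottery. Theorem \ref{th:main} thus does not extend to the following setting.

\begin{Proposition}
Let Assumption \ref{as:main} hold, and let the indices be independent, with continuous distribution functions $F_j$. For large $n$, there is a family of linear contracts which satisfies the participation and incentive constraints of each Agent in expected utility over the indices of the others. Its loss is at most $C/n$, except on an event of probability $2Ne^{-n^3}$, on which it is at most $Cn^2$.
\end{Proposition}

\begin{proof}
The variable $U:=\sum_jF_j(\gamma_j)$ modulo $1$ is uniform, whatever the report of any single Agent. Take $2N$ disjoint intervals $I_{i,s}\subset[0,1)$ of length $\eps:=e^{-n^3}$, and any $w_i$ with $\mu_i(w_i)\ne0$. Use the constant sensitivities $Z:=z_\star+snw_i$ if $U\in I_{i,s}$, and $Z:=z_\star$ otherwise. Define the rent of Agent $i$, which may now be negative, by
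\[
e^{-R_ir_i}:=\frac{q_s}\eps\ \text{ if }U\in I_{i,s},\qquad e^{-R_ir_i}:=\frac{1-q_1-q_{-1}}{1-2\eps}\ \text{ otherwise},
\]
where $q_{\pm1}$ depend only on $i$ and $\gamma_i$. For fixed $\gamma_i$, this is a probability density with respect to the law of the other indices, so participation holds with equality. Let $\widetilde\E$ be the corresponding expectation.

Put $P:=Te_i\cdot m^i(Z)$. It equals $snT\mu_i(w_i)+o(n)$ on $\{U\in I_{i,s}\}$, and its conditional mean outside these two events is bounded. We can therefore solve the linear equation $\widetilde\E[P]=0$ with $q_{\pm1}\in[1/n,C/n]$. Lemma \ref{lem:up} with $\zeta=\delta e_i$ gives $G_i(\delta)\le\delta P+C\delta^2$. Using $e^x\ge1+x+x_+^2/2$, we get for $|\delta|\le\bar\gamma$ and large $n$
\[
\widetilde\E\big[e^{-R_iG_i(\delta)}\big]\ge e^{-C\delta^2}(1+cn\delta^2)\ge1 .
\]
This is the incentive constraint. Finally, all rents are at most $C/n$, and \eqref{eq:loss} gives the bounds on the loss.
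\end{proof}

\subsection{Economic interpretation}

The second-best contract of \cite{ep} cancels the taste for competition that an Agent is believed to have. An Agent who misreports is left with an unhedged position $\delta D_i$ in his own lead. Our menus make this position dangerous. Each Agent goes through two probation periods, which normally end almost at once. If one of them lasts, his lead becomes extreme, upwards in one case and downwards in the other. A truthful Agent is compensated for this risk at little cost, whereas one of the two outcomes is much worse for a liar.

The threshold describes what the liar does next. An unhedged position is both a risk and an opportunity, because he can act on the output. If his risk aversion prevails in at least one direction, the Principal puts the test there. If his ability to move the output prevails in every direction, he turns any added variability to his advantage, and private information has a positive price.

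Of the three conclusions of \cite{ep}, the absence of rents and the benefit of diversity therefore survive strictly above the threshold, at an arbitrarily small cost. Linearity does not survive, unless all the $p_i$ vanish identically. Below the threshold, the benefit of diversity can itself turn into a loss.

\end{document}
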